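# The Cost of Event Triggering in Distributed Subgradient Optimization over Time-Varying Balanced Graphs

Claude

*Autonomous unpublished manuscript*

We study the event-triggered subgradient algorithm of Lü and Li for $N$ agents with $L$-Lipschitz convex objectives whose sum has a minimizer. The time-varying digraphs are weight-balanced, with self-weights at least $\eta\in(0,1/2]$. Put $\kappa=(1-\eta)/\eta$. We prove that a triggering threshold $\tau$ contributes at most $\kappa(N-1)\tau$ to the distance between any agent and the average, however weak or rare the links are. For $\eta=1/2$ this constant is attained. If the network mixes in time $T$, the contribution is also at most $10\,\Gamma_*\tau$, where
$$\Gamma_*=\sqrt{\kappa T\ln(1+\kappa N^2/T)},$$
whereas the usual perturbation argument gives $O(T\tau)$. For a constant step-size $\alpha$ and a constant threshold, the worst-case long-run average optimality gap per agent has exact order $\alpha L^2T+L\Gamma_*\tau$, provided $N\ge8$ and $T\ge C\kappa\ln N$ for an absolute constant $C$. The bounds also extend the convergence theorem of Lü and Li to nonsummable thresholds, vanishing link weights, and unbounded intercommunication intervals, under summability conditions that relate these to the step-sizes.

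## 1. Introduction

In many multiagent systems, the agents must minimize a sum of private convex functions while talking only to neighbors that change over time. Event triggering is a common way to limit the traffic: an agent broadcasts only when its state has moved more than a threshold away from its last broadcast value. To choose the threshold, one needs to know how much the network can amplify the resulting errors.

The distributed subgradient method was analyzed by Nedić and Ozdaglar [2] and extended to unbalanced digraphs in [3]. Later work allowed step-sizes that are not square summable [4] and diminishing averaging weights [5]. Optimal complexities over time-varying networks were obtained, with a different algorithm, in [6].

For event-triggered consensus on a fixed undirected graph, Seyboth et al. [7] bounded the residual disagreement in terms of the threshold divided by the algebraic connectivity. Lü and Li [1, Theorem 14] proved that an event-triggered subgradient method converges to a minimizer on balanced, uniformly strongly connected graphs with nondegenerate weights and geometrically decaying thresholds. Kajiyama et al. [8] treated a projected variant. Kim and Choi [9] treated gradient-push on unbalanced graphs with summable thresholds and obtained the rate $O(\ln K/\sqrt K)$ after $K$ steps. In [1, 9] the triggering error is handled as a generic disturbance. Its effect is therefore multiplied by a factor at least of the order of the mixing time, which is unbounded as the links weaken.

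Our analysis draws on several earlier ideas. The gain that we estimate is analogous to the local divergence introduced for load balancing by Rabani et al. [10], whose general bound is also inversely proportional to the spectral gap. Sauerwald and Sun [11] bounded a quadratic version of it, suited to random rounding errors, for arbitrary sequences of matchings. Our potentials are weighted sums of sorted coordinates, as in Lovász and Simonovits [12] and Hendrickx and Tsitsiklis [13]; see also Chazelle's total $s$-energy [14]. The square root in $\Gamma_*$ parallels the Varopoulos–Carne bound for reversible chains [15], and our lower bound uses the Nash inequality technique [16].

*Contributions.* We keep the algorithm, the weight balance, the positive self-weights, and the bounded subgradients of [1].

1. We show that triggering errors are amplified by at most $\min\{\kappa(N-1),10\Gamma_*\}$ (Lemma 7 and Theorem 8). The first of these bounds needs no connectivity at all.
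2. We deduce a convergence theorem with an explicit rate that contains [1, Theorem 14] (Theorem 9 and Corollary 10). Under the other hypotheses of [1], the geometric threshold can be replaced by any nonincreasing one with $\sum\alpha(t)\tau(t)<\infty$.
3. We prove matching lower bounds, produced by the actual triggering rule on periodic networks (Theorem 14). The constant $N-1$ is exact for $\eta=1/2$, and the order $\Gamma_*$ is exact for $N\ge8$ and $T\ge C\kappa\ln N$.

To our knowledge, neither the upper bounds in item 1 nor the matching lower bounds were known.

Section 2 fixes the setting, Section 3 contains the results and proofs, Section 4 works out two small examples, and Section 5 concludes.

## 2. Preliminaries and Concepts

### 2.1. Algebraic Graph Theory

Let $V=\{1,\dots,N\}$ with $N\ge2$. At time $t=0,1,\dots$, the network is a digraph on $V$ with weights $w_{ij}(t)\ge0$ for $i\ne j$, where $w_{ij}(t)>0$ means that $i$ hears $j$. For a control gain $h>0$, define $A(t)$ by
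$$a_{ij}(t)=hw_{ij}(t)\quad(i\neq j),\qquad a_{ii}(t)=1-h\sum_{j\ne i}w_{ij}(t).$$
The rows of $A(t)$ sum to one. The graph is weight-balanced exactly when the columns do too. The transition matrices are
$$\Phi(t,s)=A(t-1)\cdots A(s)\quad(t>s),\qquad\Phi(s,s)=I.$$

### 2.2. Notations

On $\mathbb R^n$, $\|\cdot\|$ is the Euclidean norm. For an $N\times N$ matrix $U$, $[U]_i$ is its $i$th row and $\|U\|=\max_i\|[U]_i\|_1$. The matrix $J$ has all entries equal to $1/N$. Vectors indexed by $V$ are row vectors, $1_S$ is the indicator of $S\subseteq V$, and $y_{(1)}\ge\dots\ge y_{(N)}$ are the sorted entries of $y$. The agents' states are stacked as the rows of a matrix $x(t)$, and $\bar x(t)$ is their average.

### 2.3. Distributed Optimization Problem

The agents seek to
$$\text{minimize}\quad f(x)=\sum_{i=1}^Nf_i(x)\quad\text{over }x\in\mathbb R^n,\tag{1}$$
where each $f_i:\mathbb R^n\to\mathbb R$ is convex. Throughout, the solution set $X^*$ is nonempty, and $f^*$ is the optimal value.

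**Assumption 1 (balance and self-weights).** Every $A(t)$ is doubly stochastic, and $a_{ii}(t)\ge\eta$ for some $\eta\in(0,1/2]$. We write $\kappa=(1-\eta)/\eta\ge1$.

**Assumption 2 (mixing).** There are times $0=t_0<t_1<\cdots$ with $\|\Phi(t_{m+1},t_m)-J\|\le1/2$ for all $m$.

**Assumption 3 (subgradient boundedness).** All subgradients of all $f_i$ have norm at most $L$.

We call the intervals $[t_m,t_{m+1})$ blocks. For doubly stochastic $U$ and $U'$,
$$UU'-J=(U-J)(U'-J)=U(U'-J)=(U-J)U'.$$
Hence $\|\Phi(t,s)-J\|\le2$ always, and
$$\|\Phi(t,s)-J\|\le2^{-j}\quad\text{if $[s,t)$ contains $j\ge1$ blocks.}\tag{2}$$
So Assumption 2 says only that $\Phi(t,s)\to J$ for every $s$, that is, plain averaging reaches consensus from every starting time. The blocks may be arbitrarily long, and the link weights arbitrarily small.

For an integer $T\ge1$, we say that the network *mixes in time $T$* if $\|\Phi(s+T,s)-J\|\le1/2$ for all $s$. In that case we take $t_m=mT$. The networks considered in [1] mix in some finite time, by [1, Lemma 7].

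## 3. Main Results

We first bound the amplification of triggering errors, then derive convergence, and finally show that the bounds are sharp.

### 3.1. Distributed Subgradient Algorithm

Agent $i$ picks $d_i(t)\in\partial f_i(x_i(t))$ and updates
$$x_i(t+1)=x_i(t)+h\sum_{j\ne i}w_{ij}(t)\bigl(\hat x_j(t)-\hat x_i(t)\bigr)-\alpha(t)d_i(t).\tag{3}$$
Its broadcast value is $\hat x_i(0)=x_i(0)$ and, for $t\ge1$,
$$\hat x_i(t)=\begin{cases}x_i(t)&\text{if }\|x_i(t)-\hat x_i(t-1)\|>\tau(t),\\ \hat x_i(t-1)&\text{otherwise.}\end{cases}\tag{4}$$
This is the algorithm of [1], where $\alpha(t)=hg(t)$ and $\tau(t)=c(1-\beta)\beta^t$. As there, the latest broadcast value of an agent is available to its current neighbors.

**Remark 4.** The errors $e_i(t)=\hat x_i(t)-x_i(t)$ satisfy $\|e_i(t)\|\le\tau(t)$, and (3) reads
$$x(t+1)=A(t)x(t)+(A(t)-I)e(t)-\alpha(t)d(t).\tag{5}$$
Our upper bounds use nothing else about (4). They therefore also cover agents that use smaller thresholds or that quantize their broadcasts within the same tolerance.

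**Assumption 5 (parameters).** The step-sizes $\alpha(t)$ are nonnegative. The thresholds $\tau(t)$ are nonnegative and nonincreasing.

By (5), the error $e(r)$ enters $x(t)$ through the matrix $\Phi(t,r)-\Phi(t,r+1)$. Define
$$\ell_i(t,s)=\sum_{r=s}^{t-1}\bigl\|[\Phi(t,r)-\Phi(t,r+1)]_i\bigr\|_1,\qquad\Gamma=\sup_{i,t}\ell_i(t,0).$$
We call $\Gamma$ the *gain* of the network. The number $\ell_i(t,s)$ is the length of the path traced by the probability vector $[\Phi(t,r)]_i$ as $r$ decreases from $t$ to $s$. We will charge this length to the decrease of a potential.

Given $b_1\ge\dots\ge b_{N-1}>0$, put $v_m=b_m+\dots+b_{N-1}$, $v_N=0$, and
$$\Psi(y)=\sum_{m=1}^Nv_m\,y_{(m)}.$$
Since $\Psi(y)$ is the maximum of $\sum_mv_my_{\pi(m)}$ over permutations $\pi$, it is subadditive and positively homogeneous.

**Lemma 6.** *Let $A$ be doubly stochastic with diagonal entries at least $\eta$, and let $p$ be a probability vector.*

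*(a) If $b_k=1$ for all $k$, then $\|pA-p\|_1\le2\kappa\bigl(\Psi(p)-\Psi(pA)\bigr)$.*

*(b) If $b_k=\min\{1,q/k\}$ with $q>0$, then $\|pA-p\|_1\le2\kappa\bigl(\Psi(p)-\Psi(pA)\bigr)+1/q$.*

*Proof.* We first treat indicators. Let $|S|=k$ with $1\le k<N$, and let $y=1_SA$. The entries of $y$ lie in $[0,1]$ and sum to $k$, so
$$\|y-1_S\|_1=2F,\qquad F=\sum_{j\in S}(1-y_j).$$
The diagonal condition gives $y_j\ge\eta$ for $j\in S$ and $1-y_j\ge\eta$ for $j\notin S$.

Relabel the agents so that $y_1\ge\dots\ge y_N$, and let $S'=\{1,\dots,k\}$. For $j\in S'$ put $z_j=\min\{1,\kappa(1-y_j)\}$, and let $Z=\sum_{j\in S'}z_j$. Then:

- for $j\in S\cap S'$, we have $1-y_j\le z_j$;
- for $j\in S\setminus S'$, we have $1-y_j\le1-\eta$;
- for $j\in S'\setminus S$, we have $z_j\ge\kappa\eta=1-\eta$.

Since $|S\setminus S'|=|S'\setminus S|$, it follows that $F\le Z$.

Let $H=\Psi(1_S)-\Psi(y)$. Using $\sum_{m>k}y_m=\sum_{m\le k}(1-y_m)$, we obtain
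$$H=\sum_{m\le k}v_m(1-y_m)-\sum_{m>k}v_my_m\ge\sum_{m\le k}(v_m-v_{k+1})(1-y_m)\ge\frac{b_k}{\kappa}\sum_{m\le k}(k+1-m)z_m.$$
The last sum is at least $Z$. It is also at least $Z^2/2$, because $k+1-m\ge z_m+\dots+z_k$. Therefore
$$\kappa H\ge b_k\max\{F,F^2/2\}.$$
If $b_k=1$, then $F\le\kappa H$. If $b_k=q/k$, then $F\le\frac{qF^2}{2k}+\frac k{2q}\le\kappa H+\frac k{2q}$. Thus
$$\|1_SA-1_S\|_1\le2\kappa\bigl(\Psi(1_S)-\Psi(1_SA)\bigr)+\frac{|S|}q,\tag{6}$$
with the last term absent in case (a). This also holds for $S=V$, since $1_VA=1_V$.

Now write $p=\sum_{k=1}^N\gamma_k1_{S_k}$, where the nested sets $S_k$ index the $k$ largest entries of $p$, and $\gamma_k=p_{(k)}-p_{(k+1)}\ge0$ with $p_{(N+1)}=0$. Then
$$\sum_kk\gamma_k=1,\qquad\Psi(p)=\sum_k\gamma_k\Psi(1_{S_k}),\qquad\Psi(pA)\le\sum_k\gamma_k\Psi(1_{S_k}A).$$
Multiplying (6) for $S_k$ by $\gamma_k$ and summing proves both claims. ∎

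**Lemma 7 (gain).** *Under Assumption 1,*
$$\Gamma\le\kappa(N-1).\tag{7}$$
*If the network also mixes in time $T$, then*
$$\Gamma\le10\,\Gamma_*,\qquad\Gamma_*=\sqrt{\kappa T\ln(1+\kappa N^2/T)}.\tag{8}$$

*Proof.* Fix $i$ and $t$, and let $p(r)=[\Phi(t,r)]_i$, so that $p(r)=p(r+1)A(r)$. With $b_k=1$ we have $\Psi(p(t))=N-1$. Averaging over permutations gives $\Psi(p(0))\ge(N-1)/2$. Summing Lemma 6(a) over $r$ proves (7).

For $r<u\le t$,
$$\Phi(t,r)-\Phi(t,r+1)=(\Phi(t,u)-J)\bigl(\Phi(u,r)-\Phi(u,r+1)\bigr).$$
Consequently, for $s\le u\le t$,
$$\sum_{r=s}^{u-1}\|p(r)-p(r+1)\|_1\le\|\Phi(t,u)-J\|\,\max_j\ell_j(u,s).\tag{9}$$
Let $\ell^*$ be the supremum of $\ell_j(u,s)$ over all $j$ and all $0\le u-s\le T$. Cut $[0,t)$ at the times $t-T,t-2T,\dots$. Since $\|\Phi(t,t-jT)-J\|\le2^{-j}$ for $j\ge1$, (9) gives
$$\Gamma\le\Bigl(1+\sum_{j\ge1}2^{-j}\Bigr)\ell^*=2\ell^*.\tag{10}$$

Put $\nu=\kappa N^2/T$ and $\Lambda=\ln(1+\nu)$. If $\nu<2$, then $\Lambda\ge\nu/2$, so $\Gamma_*\ge\kappa N/\sqrt2$, and (8) follows from (7).

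If $\nu\ge2$, then $1<\Lambda\le\nu$. Apply Lemma 6(b) with $q=\sqrt{T/(\kappa\Lambda)}=N/\sqrt{\nu\Lambda}<N$. On probability vectors,
$$0\le\Psi\le v_1\le\int_0^N\min\{1,q/\xi\}\,d\xi=q\Bigl(1+\ln\frac Nq\Bigr)\le q(1+\ln\nu)\le2q\Lambda.$$
Summing over at most $T$ steps gives $\ell^*\le4\kappa q\Lambda+T/q=5\Gamma_*$, and (10) completes the proof. ∎

Bounding each step of the path by $2$ in (10) would give only $\Gamma\le4T$. This is the perturbation estimate mentioned in the introduction.

### 3.2. Convergence Analysis

Let $D_0=\max_i\|x_i(0)-\bar x(0)\|$, and define
$$\varepsilon_m=\sum_{t=t_m}^{t_{m+1}-1}\alpha(t),\qquad\tilde\tau_m=2^{-m}\tau(0)+\sum_{l=0}^{m-1}2^{l-m}\tau(t_l).$$
Thus $\varepsilon_m$ is the total step-size of block $m$, and $\tilde\tau_m$ is a weighted average of past thresholds. Since $\tilde\tau_{m+1}=(\tilde\tau_m+\tau(t_m))/2$, the sequence $\tilde\tau_m$ is nonincreasing and has the same limit as $\tau(t)$.

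**Theorem 8 (consensus).** *Let Assumptions 1, 2, 3, and 5 hold. For every $i$ and $t_m\le t<t_{m+1}$,*
$$\|x_i(t)-\bar x(t)\|\le\Delta_m:=2^{1-m}D_0+4L\sum_{l=0}^m2^{l-m}\varepsilon_l+\Gamma\tilde\tau_m,\tag{11}$$
*where $\Gamma$ is bounded as in Lemma 7. In particular, if $\varepsilon_m\to0$, then*
$$\limsup_{t\to\infty}\|x_i(t)-\bar x(t)\|\le\kappa(N-1)\lim_{t\to\infty}\tau(t).\tag{12}$$

*Proof.* Solving (5) and multiplying by $I-J$ gives
$$\begin{aligned}x(t)-Jx(t)={}&(\Phi(t,0)-J)\bigl(x(0)-Jx(0)\bigr)-\sum_{r<t}\alpha(r)\bigl(\Phi(t,r+1)-J\bigr)d(r)\\&+\sum_{r<t}\bigl(\Phi(t,r)-\Phi(t,r+1)\bigr)e(r).\end{aligned}$$
By (2), $\|\Phi(t,0)-J\|\le2^{1-m}$, and $\|\Phi(t,r+1)-J\|\le4\cdot2^{l-m}$ when $r$ lies in block $l\le m$. This accounts for the first two terms of $\Delta_m$.

Row $i$ of the last sum has norm at most $\sum_{r<t}\lambda_r\tau(r)$, where $\lambda_r=\|[\Phi(t,r)-\Phi(t,r+1)]_i\|_1$. We have $\sum_{r<t}\lambda_r\le\Gamma$. Together with (2) and (9), this gives $\sum_{r<t_j}\lambda_r\le2^{j-m}\Gamma$ for $j\le m$. For $r$ in block $l$,
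$$\tau(r)\le\tau(t_l)=\tau(t_m)+\sum_{j=l+1}^m\bigl(\tau(t_{j-1})-\tau(t_j)\bigr).$$
Therefore
$$\sum_{r<t}\lambda_r\tau(r)\le\Gamma\Bigl(\tau(t_m)+\sum_{j=1}^m2^{j-m}\bigl(\tau(t_{j-1})-\tau(t_j)\bigr)\Bigr)=\Gamma\tilde\tau_m.$$
This proves (11). If $\varepsilon_m\to0$, the first two terms of $\Delta_m$ tend to zero, and (12) follows from (7). ∎

The passage from consensus to optimality follows the standard argument of [2, 3]. Write $\Delta(t)=\Delta_m$ for $t$ in block $m$.

**Theorem 9 (optimization).** *Let Assumptions 1, 2, 3, and 5 hold.*

*(a) For every agent $i$, every $K\ge1$, and every $z\in X^*$,*
$$\sum_{t<K}\alpha(t)\frac{f(x_i(t))-f^*}N\le\frac12\|\bar x(0)-z\|^2+\frac{7L}2\sum_{t<K}\alpha(t)\Delta(t).\tag{13}$$

*(b) Suppose that $X^*$ is bounded, $\sum\varepsilon_m=\infty$, $\varepsilon_m\to0$, and $\tau(t)\to0$ at any speed. Then the agents reach consensus and $\operatorname{dist}(x_i(t),X^*)\to0$ for all $i$.*

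*(c) Suppose that $\sum\varepsilon_m=\infty$, $\sum\varepsilon_m^2<\infty$, and $\sum\varepsilon_m\tilde\tau_m<\infty$. Then there is $x^*\in X^*$ such that $x_i(t)\to x^*$ for all $i$.*

*Proof.* By weight balance, $\bar x(t+1)=\bar x(t)-\frac{\alpha(t)}N\sum_id_i(t)$. The subgradient inequality and Theorem 8 give
$$\langle d_i(t),\bar x(t)-z\rangle\ge f_i(\bar x(t))-f_i(z)-2L\Delta(t).$$
Since $L\alpha(t)\le\Delta(t)$, expanding the square yields, for all $z\in X^*$,
$$\|\bar x(t+1)-z\|^2\le\|\bar x(t)-z\|^2-\frac{2\alpha(t)}N\bigl(f(\bar x(t))-f^*\bigr)+5L\alpha(t)\Delta(t).\tag{14}$$

(a) Sum (14) and use $f(x_i(t))\le f(\bar x(t))+NL\Delta(t)$.

(b) Here $\Delta(t)\to0$, which gives consensus. Put $\sigma(t)=\operatorname{dist}(\bar x(t),X^*)$ and fix $\gamma>0$. By compactness of $X^*$ and convexity, there is $\mu>0$ such that $f-f^*\ge N\mu$ at all points whose distance from $X^*$ is at least $\gamma$.

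Take $z$ in (14) to be the projection of $\bar x(t)$ onto $X^*$. For large $t$, if $\sigma(t)\ge\gamma$, then $\sigma(t+1)^2\le\sigma(t)^2-\mu\alpha(t)$. If $\sigma(t)<\gamma$, then $\sigma(t+1)\le\gamma+L\alpha(t)$. Since $\sum\alpha(t)=\infty$ and $\alpha(t)\to0$, we obtain $\limsup\sigma(t)\le\gamma$. As $\gamma$ was arbitrary, (b) follows.

(c) The hypotheses and $2\varepsilon_l\varepsilon_m\le\varepsilon_l^2+\varepsilon_m^2$ give $\sum_t\alpha(t)\Delta(t)=\sum_m\varepsilon_m\Delta_m<\infty$. They also force $\varepsilon_m\to0$ and $\tilde\tau_m\to0$, so $\Delta(t)\to0$.

By (14), $\|\bar x(t)-z\|$ converges for every $z\in X^*$, and $\sum\alpha(t)(f(\bar x(t))-f^*)<\infty$. Since $\sum\alpha(t)=\infty$, a subsequence of the bounded sequence $\bar x(t)$ converges to some $x^*\in X^*$. Taking $z=x^*$ shows that $\bar x(t)\to x^*$, and hence $x_i(t)\to x^*$. ∎

**Corollary 10.** *Let Assumptions 1, 3, and 5 hold, and let the network mix in time $T$.*

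*(a) If $\alpha(t)$ is nonincreasing for $t\ge1$, $\sum\alpha(t)=\infty$, $\sum\alpha(t)^2<\infty$, and $\sum\alpha(t)\tau(t)<\infty$, then all agents converge to a common point of $X^*$.*

*(b) Suppose that the agents start from a common point within distance $R>0$ of $X^*$. With a constant threshold $\tau$ and the constant step-size $\alpha=R/(7L\sqrt{TK})$, every agent satisfies*
$$\frac1K\sum_{t<K}\frac{f(x_i(t))-f^*}N\le8LR\sqrt{\frac TK}+4L\tau\min\{\kappa(N-1),10\Gamma_*\}.\tag{15}$$

*Proof.* (a) By Cauchy–Schwarz, $\sum\varepsilon_m^2\le T\sum\alpha(t)^2<\infty$. For $l\ge2$, monotonicity gives
$$\sum_{m>l}2^{l-m}\varepsilon_m\tau(t_l)\le\varepsilon_{l-1}\tau(t_l)\le\sum_{t=t_{l-1}}^{t_l-1}\alpha(t)\tau(t).$$
The remaining terms of $\sum\varepsilon_m\tilde\tau_m$ are dominated by geometric series. So Theorem 9(c) applies.

(b) Insert $\Delta_m\le8L\alpha T+\Gamma\tau$ in (13), divide by $\alpha K$, and use Lemma 7. ∎

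**Remark 11.** Corollary 10(a) contains [1, Theorem 14]. Theorem 9(c) also covers, for example, $\alpha(t)=1/(t+2)$ and $\tau(t)=1/\ln^2(t+2)$ on networks with $t_m=m^2$, since then $\varepsilon_m=O(1/m)$ and $\tilde\tau_m=O(1/\ln^2m)$.

In (15), the threshold $\tau=R/\sqrt{\kappa K\ln(1+\kappa N^2)}$ changes the bound for $\tau=0$ by at most a factor of six. This choice does not depend on $T$. The estimate $\Gamma\le4T$ would require $\tau=O(R/\sqrt{TK})$ for the same conclusion.

### 3.3. Sharpness Analysis

Under rule (4), two agents that should average their states can exchange them instead. We use this to build trajectories that never approach consensus.

Let $G$ be a connected undirected graph on $V$ whose edges are partitioned into matchings, some possibly empty. Its *exchange network* cycles through the matchings and uses each for four consecutive steps. In these steps, matched agents give each other the weights $a_{ij}=a_{ji}=\eta,\ 1-\eta,\ \eta,\ 1-\eta$, in this order, and unmatched agents have no neighbors. The network is periodic, symmetric, and uniformly strongly connected, and all positive entries of $A(t)$ are at least $\eta$. It therefore meets the network hypotheses of [1] as well as ours.

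**Lemma 12.** *Let $n=1$, let the threshold be a constant $\tau>0$, and put $\delta=\tau/\eta$. Fix $o\in V$ and start from $x_i(0)=\delta\operatorname{dist}_G(o,i)$. Suppose that each $f_i$ is constant on a neighborhood of $[x_i(0)-\delta,x_i(0)+\delta]$. Then, on the exchange network of $G$ and for any step-sizes, $x(t)=x(0)$ whenever $4$ divides $t$.*

*Proof.* Suppose that $\hat x=x=x(0)$ when a matching becomes active. Matched states are equal or differ by $\delta$. Equal pairs and unmatched agents do not move.

In a pair that differs by $\delta$, each agent first moves $\eta\delta=\tau$ toward the other, which triggers no event. The broadcast values are unchanged, so each then moves a further $(1-\eta)\delta$ in the same direction. The two states are now exchanged, and both agents broadcast because $\delta>\tau$. The next two steps exchange them back in the same way.

Each state stays within $\delta$ of its initial value, so all subgradients along the way are zero. The claim follows by induction. ∎

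We next need graphs with large distances relative to their mixing time. We use the existence of cubic expanders [17, 18]: there is an absolute constant $C_0$ such that, for every even $M\ge4$, some connected 3-regular graph on $M$ vertices satisfies
$$\sum_a(y_a-\mu)^2\le C_0\sum_{\{a,b\}\text{ an edge}}(y_a-y_b)^2\tag{16}$$
for every real vector $y$, where $\mu$ is the mean of $y$.

**Lemma 13.** *There is an absolute constant $C_1\ge1$ with the following property. Let $N\ge8$, and let $M$ be even with $4\le M\le N$. Then there are a connected graph $G$ on $V$, a vertex $o$, and an integer $\rho\ge\max\{2,\frac{N\ln M}{50M}\}$ such that:*

*(a) at least $N/2$ vertices are at distance at least $\rho$ from $o$;*

*(b) an exchange network of $G$ mixes in time $T$ for every integer $T\ge C_1\kappa(N/M)^2\ln M$.*

*Proof.* Take a graph satisfying (16) and insert $N-M$ new vertices into its $3M/2$ edges as evenly as possible. Each edge becomes a path of length $k$ or $k+1$, where
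$$k=1+\Bigl\lfloor\frac{2(N-M)}{3M}\Bigr\rfloor,\qquad\frac{2N}{5M}\le k\le\frac NM.$$
Call the result $G$, and let $o$ be one of the original vertices. Since $G$ has maximum degree three, greedy edge coloring partitions its edges into five matchings.

(a) A path from $o$ meets an original vertex at most once every $k$ steps. So at most $3\cdot2^{j/k}$ vertices lie at distance $j\ge1$ from $o$. For $r=k\ln M/20$, the ball of radius $r$ about $o$ has at most
$$1+3r\,2^{r/k}\le1+\frac{3kM}{20}\le\frac N2$$
vertices, where we used $2^{r/k}\le\sqrt M$ and $\ln M\le\sqrt M$. The ball of radius one has $4\le N/2$ vertices. Thus $\rho=\max\{2,\lfloor r\rfloor+1\}$ has the required properties.

(b) Let $\mathcal D(y)=\sum(y_a-y_b)^2$, summed over the edges of $G$. We first show that, if $\sum_ay_a=0$ and $\|y\|_1\le2$, then
$$\|y\|_2^2\le(36C_0+12)k^2\,\mathcal D(y),\qquad\|y\|_2^6\le64\,\mathcal D(y).\tag{17}$$

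For the first inequality, let $\mu$ be the mean of $y$ over the original vertices. Let $\mathcal D_e$ be the part of $\mathcal D(y)$ on the path replacing edge $e$. This path has at most $2k$ edges and $3k$ vertices, and any two of its vertices satisfy $(y_a-y_b)^2\le2k\mathcal D_e$. By (16), the sum of $(y_a-\mu)^2$ over original vertices is at most $2kC_0\mathcal D(y)$. If $b$ lies on the path and $a$ is an endpoint, then $(y_b-\mu)^2\le2(y_a-\mu)^2+4k\mathcal D_e$. Summing over paths and their vertices gives
$$\|y\|_2^2\le\sum_{b\in V}(y_b-\mu)^2\le18k\cdot2kC_0\mathcal D(y)+12k^2\mathcal D(y).$$

For the second inequality, change sign if necessary so that $\max_ay_a=\|y\|_\infty$. Take a simple path from a maximizing vertex to a vertex where $y\le0$. Telescoping $(\max\{y,0\})^2$ along it and applying Cauchy–Schwarz gives $\|y\|_\infty^2\le2\|y\|_2\sqrt{\mathcal D(y)}$. Since $\|y\|_2^2\le2\|y\|_\infty$, (17) follows.

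Let $P_j$ be the orthogonal projection that averages the pairs of matching $j$. The four steps on this matching have product
$$R_j=I-\theta(I-P_j),\qquad\theta=1-(1-2\eta)^4,$$
and $1/\kappa\le2\eta\le\theta\le1$. Number the matchings so that the product over one period is $Q=R_1\cdots R_5$. Put $y^0=y$, $y^j=y^{j-1}R_j$, and $s_j=\|y^{j-1}(I-P_j)\|_2$. Then
$$\|y^{j-1}\|_2^2-\|y^j\|_2^2=\theta(2-\theta)s_j^2\ge s_j^2/\kappa,\qquad\|y^j-y^{j-1}\|_2\le s_j.$$
The second relation gives $\|y(I-P_j)\|_2\le s_1+\dots+s_j$. Hence
$$\mathcal D(y)=2\sum_{j=1}^5\|y(I-P_j)\|_2^2\le50\sum_{j=1}^5s_j^2\le50\kappa\bigl(\|y\|_2^2-\|yQ\|_2^2\bigr).\tag{18}$$

Apply (17) and (18) to $y=[Q^l-J]_i$, and write $u_l=\|[Q^l-J]_i\|_2^2$. For an absolute constant $c_1>0$,
$$u_{l+1}\le u_l-\frac{c_1}\kappa\max\Bigl\{u_l^3,\frac{u_l}{k^2}\Bigr\}.$$
The cubic term gives $u_{l+1}^{-2}\ge u_l^{-2}+2c_1/\kappa$ as long as $u_{l+1}>0$. So $u_l\le1/k$ after $O(\kappa k^2)$ periods. The linear term then gives $u_l\le1/(4N)$ after a further $O(\kappa k^2\ln(4N/k))=O(\kappa k^2\ln M)$ periods.

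These bounds hold for every row, so at that point $\|Q^l-J\|\le1/2$ by Cauchy–Schwarz. Every interval of at least $20(l+1)$ steps contains $l$ consecutive full periods. Since $k\le N/M$, this proves (b). ∎

For a constant step-size $\alpha>0$ and a constant threshold $\tau\ge0$, define the worst-case long-run error
$$\mathcal E=\sup\ \max_i\ \limsup_{K\to\infty}\frac1K\sum_{t<K}\frac{f(x_i(t))-f^*}N.$$
The supremum is over all dimensions, all problems (1) satisfying Assumption 3, all networks that satisfy Assumption 1 and mix in time $T$, and all trajectories of (3)–(4).

**Theorem 14 (sharpness).**

*(a) Let $N\ge2$ and $\eta\in(0,1/2]$, and fix a constant threshold $\tau>0$ and any step-sizes. There are a problem, a periodic network, and initial states, satisfying Assumptions 1–3, for which*
$$\limsup_{t\to\infty}\max_i\|x_i(t)-\bar x(t)\|\ge\frac{(N-1)\tau}{2\eta}.$$
*Hence the constant in (12) is attained for $\eta=1/2$, and it is within a factor of two of the best possible for every $\eta\in(0,1/2]$.*

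*(b) There are absolute constants $c,C>0$ such that, for all $N\ge8$, $\eta\in(0,1/2]$, integers $T\ge C\kappa\ln N$, $L>0$, $\alpha>0$, and $\tau\ge0$,*
$$c\bigl(\alpha L^2T+L\Gamma_*\tau\bigr)\le\mathcal E\le35\bigl(\alpha L^2T+L\Gamma_*\tau\bigr).$$

*Proof.* (a) Apply Lemma 12 with $f_i=0$ to a path with endpoint $o$. At every fourth step, $x_o=0$ and $\bar x=(N-1)\tau/(2\eta)$.

(b) By (11) and (8), $\limsup_m\Delta_m\le8L\alpha T+10\Gamma_*\tau$. Dividing (13) by $\alpha K$ and letting $K\to\infty$ gives the upper bound. For the lower bound, take $C=2C_1$. It suffices to bound $\mathcal E$ below by a constant multiple of each term separately.

*The threshold term.* We may assume $\tau>0$. Let $M\ge4$ be the least even integer with
$$C_1\kappa(N/M)^2\ln M\le T.\tag{19}$$
The largest even integer not exceeding $N$ satisfies (19), so $M\le N$. We claim that
$$\Gamma_*\le3\sqrt{C_1}\,\kappa\,\frac NM\ln M.\tag{20}$$
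If $M=4$, this follows from $\Gamma_*\le\kappa N$. If $M\ge6$, minimality gives $T\le\frac94C_1\kappa(N/M)^2\ln M$, while (19) gives $\ln(1+\kappa N^2/T)\le\ln(1+M^2)\le3\ln M$. Multiplying these bounds proves (20).

Take $G$, $o$, and $\rho$ from Lemma 13. By (19), the exchange network mixes in time $T$. By (20), $\Gamma_*\le150\sqrt{C_1}\,\kappa\rho$. Put $\delta=\tau/\eta\ge\kappa\tau$ and $Y=[(\rho-\frac32)\delta,(N+1)\delta]$, and define
$$f_i(x)=\begin{cases}L\operatorname{dist}(x,Y)&\text{if }\operatorname{dist}_G(o,i)\ge\rho,\\0&\text{otherwise.}\end{cases}$$
Then $X^*=Y$, $f^*=0$, and Lemma 12 applies. At every fourth step $x_o=0$, and
$$\frac{f(0)}N\ge\frac L2\Bigl(\rho-\frac32\Bigr)\delta\ge\frac{L\rho\delta}8.$$
Therefore
$$\mathcal E\ge\frac{L\kappa\rho\tau}{32}\ge\frac{L\Gamma_*\tau}{4800\sqrt{C_1}}.$$

*The step-size term.* Note that $T\ge2\ln8>4$. In each period of length $T$, use $A=I$ for $T-2$ steps and $A=(I+J)/2$ for two steps. Then $\Phi(s+T,s)-J=(I-J)/4$ for all $s$, so the network mixes in time $T$. Take
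$$f_1(x)=\tfrac L3|x|+\tfrac{2L}3x,\qquad f_2(x)=\tfrac L3|x|-\tfrac{2L}3x,\qquad f_i(x)=\tfrac L3|x|\quad(i\ge3).$$
Then $f(x)/N=L|x|/3$ and $f^*=0$. While $A=I$, the state $x_1$ decreases by at least $\alpha L/3$ per step, whatever the trigger does. Pair the first of the resulting $T-1$ states with the last, the second with the second last, and so on. This shows that their absolute values sum to at least
$$\frac{\alpha L}3\Bigl\lfloor\frac{(T-1)^2}4\Bigr\rfloor\ge\frac{\alpha LT^2}{27}.$$
Hence $\mathcal E\ge\alpha L^2T/81$. ∎

## 4. Numerical Example

Both examples are computed exactly, with $n=1$, $f_i=0$, and $\tau=1$.

*Example 1 (the bound is attained).* Take five agents on a path, $\eta=1/2$, and the exchange network of the matchings $\{\{1,2\},\{3,4\}\}$ and $\{\{2,3\},\{4,5\}\}$.

| $t$ | $x(t)$ | Agents broadcasting |
|---|---|---|
| 0 | (0, 2, 4, 6, 8) | all |
| 1 | (1, 1, 5, 5, 8) | none |
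| 2 | (2, 0, 6, 4, 8) | 1, 2, 3, 4 |
| 3 | (1, 1, 5, 5, 8) | none |
| 4 | (0, 2, 4, 6, 8) | 1, 2, 3, 4 |
| 5 | (0, 3, 3, 7, 7) | none |
| 6 | (0, 4, 2, 8, 6) | 2, 3, 4, 5 |
| 7 | (0, 3, 3, 7, 7) | none |
| 8 | (0, 2, 4, 6, 8) | 2, 3, 4, 5 |

The trajectory then repeats. At every step, the largest distance from the average is $4=(N-1)\tau$, which equals the right side of (12).

*Example 2 (balance is needed).* Take two agents with states $(0,0.6)$. For four steps, let agent 1 hear agent 2 with weight $1/2$, with no reverse link. Agent 1 moves through $0.3$, $0.6$, and $0.9$ to $1.2$, where it broadcasts. Reverse the link for the next four steps, so that agent 2 moves to $1.8$ and broadcasts. Repeating this pattern shifts both states by $1.2$ every eight steps.

This network is uniformly strongly connected and has nondegenerate weights, yet bounded triggering errors drive the states to infinity. So Lemma 7 fails without weight balance.

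## 5. Conclusion and Future Work

On weight-balanced time-varying graphs with self-weights at least $\eta$, algorithm (3) amplifies triggering errors by at most $\kappa(N-1)$, and by $O\bigl(\sqrt{\kappa T\ln(1+\kappa N^2/T)}\bigr)$ when the network mixes in time $T$. For Lipschitz convex objectives, these bounds extend the convergence theorem of [1] and answer the question of its rate raised there. They also determine the worst-case long-run error for constant parameters up to absolute constants, when $N\ge8$ and $T\ge C\kappa\ln N$.

The lower bounds concern algorithm (3)–(4), and other triggering rules may do better. We have not shown that the summability conditions of Theorem 9(c) are necessary. It would also be useful to determine the corresponding gain for projected updates and for push-sum methods on unbalanced graphs.
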